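# Optimal Rates for Globally Fair Federated Learning via Multiscale Function Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a federation can train a model under a global group fairness regularizer based on the Maximum Mean Discrepancy (MMD). Suppose that in each of $T$ rounds, $S$ out of $K\ge2$ clients process $E$ samples each. We show that the minimax rate for the expected squared gradient norm is $T^{-1}+(SET)^{-2/3}+\min\{\sqrt K/(ST),(ST)^{-2/3}\}$, with no logarithmic gap. The upper bound is attained by a function-tracking scheme that operates on many time scales at once. It improves the $(SET)^{-1/2}$ rate of Rychener, Kuhn and Hu (2025) under their regularity conditions. If the predictions have bounded densities, it also covers the energy distance and the Laplacian kernel. The lower bound holds for all randomized first-order algorithms, including those with local updates. To our knowledge, this characterization is new even without a fairness regularizer.

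## 1 INTRODUCTION

Banks, hospitals and other institutions often want to train a common model but cannot pool their records. Federated learning (McMahan et al., 2017) lets them do so by exchanging model updates with a server. When the model affects people, one may also require *global group fairness*: across the population served by all clients, its predictions should have similar distributions in different demographic groups. A penalty that enforces this requirement compares samples held by different clients. It is therefore not an average of local losses.

Rychener et al. (2025) handle this coupling for MMD penalties by tracking a function built from shared predictions. Their main result (Theorem 5.1 of that paper) concerns the regularized objective $F$. It states that $T$ rounds of a modified FedAvg, with $S$ clients per round and $E$ local steps per client, yield

$$\mathbb E\|\nabla F(\bar\theta)\|^2=\mathcal O\Big(\frac1T+\frac1{\sqrt{SET}}+\frac1{E^{1/3}T^{2/3}}\Big).\tag{1}$$

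They leave improvements through momentum or variance reduction to future work. We determine the best possible rate. With $K$ clients in total, it is

$$\mathcal R=\frac1T+\frac1{(SET)^{2/3}}+\min\Big\{\frac{\sqrt K}{ST},\frac1{(ST)^{2/3}}\Big\}.\tag{2}$$

The three terms are the costs of limited communication, limited samples and partial participation. If $K$ is treated as a constant, or if $S\ge\sqrt K$, the first term absorbs the last. Compared with (1), the number of samples needed to reach $\mathbb E\|\nabla F(\bar\theta)\|^2\le\varepsilon^2$ drops from $\varepsilon^{-4}$ to $\varepsilon^{-3}$.

Our contributions are (i) a multiscale tracking scheme that attains (2) with randomly sampled clients that keep no state, (ii) the same rate for a class of nonsmooth kernels, and (iii) a matching lower bound for all values of $K\ge2$, $S$, $E$ and $T$.

**Notation.** A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz in the Euclidean norm. We write $\mathbb E_k$ for expectation under the distribution $\mathbb P_k$ of client $k$, and $\mathbb Q\phi=\int\phi\,\mathrm d\mathbb Q$ for a signed measure $\mathbb Q$. The derivative in the first argument is $\partial_1$.

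## 2 RELATED WORK

**Fair Federated Learning.** Our problem formulation and the idea of tracking the MMD through shared predictions are due to Rychener et al. (2025). Arif et al. (2025) federate a different kernel regularizer using finite feature maps, and Guo et al. (2023) exchange prediction scores to optimize pairwise losses. For a kernel with finitely many features, the MMD-regularized problem is a compositional problem. FedMSA (Tarzanagh et al., 2023) solves such problems with variance reduction, but it contacts every client in every round.

**Federated Variance Reduction.** For objectives that separate across clients, partial participation has been combined with variance reduction by Patel et al. (2022), Tyurin and Richtárik (2023) and Cheng et al. (2024). In the same separable setting, Yan et al. (2025) report a leading term $(SET)^{-1/3}$ for the unsquared gradient norm. We know of no earlier result that identifies the optimal joint dependence on $K$, $S$, $E$ and $T$.

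Table 1 compares rates on the problem class studied here. In particular, (2) improves the statistical term of SCAFFOLD-M-VR by a factor $E^{1/3}$. Some of the cited results allow unbounded gradients or benefit from similar client Hessians, and we make no claim about those settings.

*Table 1: Bounds on the expected squared gradient norm, with problem constants omitted*

| Method | Coupled objective | $S<K$ | Rate |
|---|---|---|---|
| MMD-Fair FedAvg (Rychener et al., 2025) | yes | yes | (1) |
| FedMSA (Tarzanagh et al., 2023) | yes | no | $T^{-1}+(KET)^{-2/3}$ |
| MB-STORM (Patel et al., 2022) | no | yes | $T^{-1}+(ST)^{-2/3}$ |
| SCAFFOLD-M-VR (Cheng et al., 2024) | no | yes | $T^{-1}+(S\sqrt E\,T)^{-2/3}+\sqrt K/(ST)$ |
| Algorithm 1 and lower bound | yes | yes | (2) |

Our algorithm uses the recursive gradient differences of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Nested and tree-based versions of these estimators appear in Zhou et al. (2018) and Arora et al. (2023). Our addition is a pairwise estimator that is stratified by client, together with an allocation of rounds to time scales that exploits its variance profile.

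**Lower Bounds.** Carmon et al. (2020) developed chain constructions for nonconvex optimization. Arjevani et al. (2023) extended them to stochastic oracles under mean-squared smoothness, and Patel et al. (2022) treated zero-respecting federated algorithms. The construction closest to ours is the *dense weak hiding* of Peng et al. (2026), which settles the finite-sum complexity when every component is smooth. Zhou and Niu (2026) modify it to bound the average gradient. We use a gated chain of the same kind and a progress gate in the style of Arjevani et al. (2023). In our setting, every component must also be Lipschitz, and the bound must hold against parallel clients that make many adaptive local queries.

## 3 THE MMD-FAIR FEDERATED LEARNING PROBLEM

A sample $Z=(X,Y,A)$ consists of features, a target and a protected attribute $A\in\{0,1\}$. Its global distribution is $\mathbb P=\sum_{k=1}^K\nu_k\mathbb P_k$ with weights $\nu_k>0$. We put $\chi=K\max_k\nu_k$, so that $\chi=1$ for the uniform averaging analyzed by Rychener et al. (2025). As in their work, the group proportions are positive and known. Define

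$$s(0)=1/\mathbb P(A=0),\qquad s(1)=-1/\mathbb P(A=1),\qquad \bar s=\max_a|s(a)|.$$

Let $h_\theta$ be a real-valued model with $\theta\in\mathbb R^d$, let $L$ be a loss, and let $\kappa$ be a positive definite kernel. For $\lambda\ge0$ and an independent copy $Z'$ of $Z$, the objective is

$$F(\theta)=\mathbb E[L(h_\theta(X),Y)]+\lambda\,\mathbb E\big[s(A)s(A')\,\kappa(h_\theta(X),h_\theta(X'))\big].\tag{3}$$

The second expectation is the squared MMD between the prediction distributions of the two groups. We assume that all expectations of losses and kernel terms exist and that $F(\theta^0)-\inf F\le\Delta<\infty$ at the initial point $\theta^0$.

**Assumption 3.1 (Model and Loss).** Almost surely, $L(\cdot,Y)$ and $\theta\mapsto h_\theta(X)$ are $\ell$-Lipschitz and $\ell$-smooth.

We remove the exceptional null set from the sample space.

**Assumption 3.2 (Kernel).** We have
$$\kappa(y,y')=\kappa_0(y,y')-\gamma|y-y'|+\kappa_1(y)+\kappa_1(y'),$$
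where $\kappa_0$ is symmetric, $\ell$-Lipschitz and $\ell$-smooth, and $\gamma\ge0$. If $\gamma>0$, then $h_\theta(X)$ has a density bounded by $D$ under $\mathbb P_k$ for all $k$ and $\theta$. If $\gamma=0$, no density is required and we put $D=0$.

For $\gamma=0$ and $\kappa_1=0$, these are the regularity conditions of Rychener et al. (2025). The case $\gamma>0$ includes the Laplacian kernel, because $e^{-|u|}+|u|$ is Lipschitz and smooth. It also includes the energy distance kernel $\frac12(|y|+|y'|-|y-y'|)$, which their experiments use but their theorem does not cover.

**Definition 3.3 (Federated First-Order Algorithm).** Such an algorithm runs for $T$ rounds and may be randomized. Each round involves $S$ clients and at most two exchanges. In an exchange, the server sends arbitrary messages to these clients, who then make adaptive oracle calls and send arbitrary replies. In an oracle call, client $k$ chooses $\theta$ and a new or stored sample $Z$ from $\mathbb P_k$, and observes $Z$, $h_\theta(X)$ and $\nabla_\theta h_\theta(X)$. The model is accessible only through these calls, and each client makes at most $2E$ of them per round. Finally, the server outputs a point $\bar\theta$.

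The two exchanges mirror the rounds of Rychener et al. (2025), which collect predictions first and updates afterwards. Our upper bound uses independent, uniformly random sets of $S$ clients. Our lower bound also allows the server to choose the clients.

## 4 ALGORITHM DESIGN

We first express $\nabla F$ as an expectation over pairs of samples. Let $\dot\kappa(y,y')=\partial_1\kappa_0(y,y')-\gamma\operatorname{sign}(y-y')$. For $z=(x,y,a)$ and $z'=(x',y',a')$, define

$$H_\theta(z,z')=\big[\partial_1L(h_\theta(x),y)+2\lambda s(a)s(a')\dot\kappa(h_\theta(x),h_\theta(x'))\big]\nabla_\theta h_\theta(x).$$

**Lemma 4.1 (Pairwise Gradient).** *Let Assumptions 3.1 and 3.2 hold, and put*
$$G=\ell^2+2\lambda\bar s^2\ell(\ell+\gamma),\qquad \beta=G+\ell^3+4\lambda\bar s^2\ell^2(\ell+4\gamma D).$$
*Then $\nabla F(\theta)=\mathbb E[H_\theta(Z,Z')]$ and $\|H_\theta\|\le G$. For all $k$ and $z$, the difference $\psi=H_\theta-H_{\theta'}$ satisfies*
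$$\max\big\{\mathbb E_k\|\psi(Z,z)\|,\ \mathbb E_k\|\psi(z,Z)\|\big\}\le\beta\|\theta-\theta'\|.\tag{4}$$
*In particular, $F$ is $\beta$-smooth.*

We estimate this expectation with *sweeps*. A sweep of length $n$ consists of $n$ rounds, in each of which every participant draws $E$ new samples. Let $\tau_k$ be the number of these rounds in which client $k$ participates, and let $\pi=1-(1-S/K)^n$ be the probability that $\tau_k\ge1$. Giving each sample of client $k$ the weight $\nu_k/(\pi\tau_kE)$ defines a random measure $\widehat{\mathbb P}$ of Horvitz–Thompson (1952) type. Repeated visits make the contribution of a client more accurate without increasing its total weight.

From two independent sweeps of length $n$, with measures $\widehat{\mathbb P}'$ and $\widehat{\mathbb P}$, we form

$$\widehat g_n(\theta)=(\widehat{\mathbb P}\otimes\widehat{\mathbb P}')H_\theta.$$

Computing this estimator does not require sharing features or targets. In the first sweep, clients upload their predictions, sorted by group. The server obtains the total mass $\widehat m$ of $\widehat{\mathbb P}'$ and the function

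$$\widehat C_\theta(y)=\int s(a')\,\dot\kappa(y,h_\theta(x'))\,\widehat{\mathbb P}'(\mathrm dz').$$

In the second sweep, each participant uploads its new predictions and receives $\widehat m$ and the values of $\widehat C_\theta$ at these predictions. It then returns the sum over its samples of

$$\big[\widehat m\,\partial_1L(h_\theta(X),Y)+2\lambda s(A)\widehat C_\theta(h_\theta(X))\big]\nabla_\theta h_\theta(X),$$

and the server applies the weights. A difference $\widehat g_n(\theta)-\widehat g_n(\theta')$ always uses the same two sweeps for both parameters. Thus a visit requires at most $2E$ oracle calls, three vectors in $\mathbb R^d$ and $\mathcal O(E)$ additional scalars.

**Lemma 4.2 (Variance of the Tracked Gradient).** *Let Assumptions 3.1 and 3.2 hold, and put $C_0=72\chi^2$ and*
$$W(n)=\frac1{nS}\Big(\frac1E+e^{-nS/(2K)}\Big).$$
*Then $\widehat g_n(\theta)$ is unbiased for $\nabla F(\theta)$ and has variance at most $C_0G^2W(n)$. With $\delta=\|\theta-\theta'\|$, the variance of $\widehat g_n(\theta)-\widehat g_n(\theta')$ is at most*
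$$C_0\Big(\beta^2W(n)\,\delta^2+\frac{G\beta\,\delta}{(nSE)^2}\Big).$$

This lemma has two useful features. First, the variance due to client sampling decays exponentially once $n$ exceeds $K/S$. Second, for nonsmooth kernels $\mathbb E\|\psi\|^2$ can be of order $\delta$ instead of $\delta^2$, but this contribution is divided by the *square* of the sample size.

Long sweeps are accurate but too slow to run at every iteration. We therefore estimate the change of the gradient over $2^j$ iterations with sweeps whose length depends on $j$. For a period $Q=2^J$, let $j_0=\min\{J,\lfloor\log_2(K/S)\rfloor\}$ and

$$n_j=\lceil2^jw_j\rceil,\qquad w_j=2^{-j/3}+2^{-|j-j_0|/3}+2^{-(J-j)/3},\qquad 0\le j<J.\tag{5}$$

The three terms of $w_j$ control the errors due to nonsmoothness, client sampling and data sampling, respectively. Since $\sum_jw_j$ is bounded, an iteration takes a constant number of rounds on average.

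> **Algorithm 1: Multiscale MMD-Fair Training**
>
> **Input:** $\theta^0$, a stepsize $\eta$, and powers of two $1\le Q\le N$.
>
> **For** $t=0,\dots,N-1$, using two new sweeps in each iteration:
> 1. If $Q$ divides $t$, set $v^t=\widehat g_Q(\theta^t)$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$, put $t'=t-2^j$, and set $v^t=v^{t'}+\widehat g_{n_j}(\theta^t)-\widehat g_{n_j}(\theta^{t'})$.
> 3. Set $\theta^{t+1}=\theta^t-\eta v^t$.
>
> **Output:** $\bar\theta$, drawn uniformly from $\theta^0,\dots,\theta^{N-1}$.

## 5 ANALYSIS OF ALGORITHM 1

We derive the convergence rate, show that it is optimal, and then discuss the communication overhead.

### 5.1 Convergence Analysis

For $q>0$, define

$$\Lambda(q)=\Big(1+\frac q{SE}+\frac{\min\{q,K/S\}}S\Big)^{1/2}.$$

**Theorem 5.1 (Convergence of Algorithm 1).** *Let Assumptions 3.1 and 3.2 hold, and let $T\ge24$. Let $N$ be the largest power of two with $24N\le T$, let $Q\in\{1,2,4,\dots,N\}$ minimize $\Lambda(Q)/N+W(Q)$, and set $\eta=1/(640\chi\beta\Lambda(Q))$. Then Algorithm 1 uses at most $T$ rounds, and*

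$$\mathbb E\|\nabla F(\bar\theta)\|^2\le C\,(\chi\beta\Delta+\chi^2G^2)\left(\frac1T+\frac1{(SET)^{2/3}}+\min\Big\{\frac{\sqrt K}{ST},\frac1{(ST)^{2/3}}\Big\}\right),$$

*where $C$ is a universal constant.*

The budget $T$ includes initialization, and no round involves more than $S$ clients. As an example, fix $S<K$ and let $E\approx\sqrt T$. Then (1) gives $T^{-3/4}$, the bound for SCAFFOLD-M-VR gives $T^{-5/6}$ when $\lambda=0$, and Theorem 5.1 gives $T^{-1}$ for every fixed $\lambda$.

The proof writes the error of $v^t$ as a sum of uncorrelated terms, at most one per time scale. Lemma 4.2 bounds each correction term through the distance traveled on its scale. The schedule (5) makes the resulting series summable, so that the decrease of $F$ compensates for them. The details are in Appendix B.2.

### 5.2 Optimality

**Theorem 5.2 (Lower Bound).** *There are universal constants $c,\ell_0>0$ with the following property. For all integers $K\ge2$, $1\le S\le K$ and $E,T\ge1$, there is a dimension $d$ in which every federated first-order algorithm satisfies*
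$$\mathbb E\|\nabla F(\bar\theta)\|^2\ge c\,\mathcal R$$
*on some instance. This instance obeys Assumption 3.1 with $\ell=\ell_0$, and it has $\chi=1$, $\bar s=2$, $\Delta=1$ and prediction densities bounded by $1$. The statement holds for every $\lambda\ge0$ and every kernel of the form in Assumption 3.2.*

Theorems 5.1 and 5.2 show that (2) is the minimax rate. They apply to $\lambda=0$ as well as to any fixed $\lambda>0$, so global fairness affects only the constant. They also show that local updates, client memory and adaptive client selection cannot improve the worst-case rate on this class.

Theorem 5.2 further implies that (1) cannot hold with a constant independent of $K$ and $E$. For $\lambda=0$, $S=1$ and $K=E=T$, it would give $\mathcal O(1/T)$, whereas $\mathcal R\ge T^{-2/3}$. This agrees with the detailed bound in the appendix of Rychener et al. (2025). There, the $T^{-1/2}$ term includes variances from client sampling and from shared predictions that do not decrease with $E$.

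The proof hides a chain of directions, each split into $n$ orthogonal pieces. An algorithm must collect a constant fraction of the pieces of one direction before it can learn about the next. Spreading the pieces over samples gives the second term of (2), and spreading them over clients gives the other two.

### 5.3 Communication Overhead

With $E=1$, Algorithm 1 sends $\mathcal O(1)$ additional scalars per visit and already achieves the rate $T^{-1}+(ST)^{-2/3}$. For the Gaussian kernel, the overhead can be made independent of $E$.

**Corollary 5.3 (Gaussian Kernel).** *Let Assumption 3.1 hold, let $\kappa(y,y')=e^{-(y-y')^2/2}$, and suppose that all predictions lie in $[-R,R]$. Then the rate $\mathcal O(\mathcal R)$ is attainable with $\mathcal O(\log T)$ additional scalars per visit, and clients upload only sums over their samples. The constant now also depends on $R$.*

## 6 CONCLUSIONS

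We have determined the optimal dependence of MMD-fair federated learning on the numbers of rounds, clients, participants and local samples. We do not claim optimal dependence on $\lambda$ or on the regularity constants. The lower bound concerns first-order access to high-dimensional models, so particular architectures may allow faster methods. The density condition for nonsmooth kernels excludes models whose predictions can collapse to a point. Finally, our results concern stationarity of the regularized objective, and a differential privacy guarantee would require a separate analysis.

# Appendix

## A Auxiliary Results

### A.1 Variance of a Single Sweep

**Lemma A.1 (Single Sweep).** *Let $\widehat{\mathbb P}$ come from a sweep of length $n$, and let $\phi$ be a bounded measurable function with values in $\mathbb R^d$. Then $\mathbb E[\widehat{\mathbb P}\phi]=\mathbb P\phi$ and*

$$\mathbb E\|(\widehat{\mathbb P}-\mathbb P)\phi\|^2\le U\,\mathbb E\|\phi(Z)\|^2+V\sum_k\nu_k\|\mathbb E_k\phi(Z)\|^2,$$

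*where $U=6\chi/(nSE)$ and $V=2\chi e^{-nS/(2K)}/(nS)$.*

*Proof.* Put $x=nS/K$, $\mu_k=\mathbb E_k\phi(Z)$ and $I_k=\mathbf 1\{\tau_k\ge1\}$, and read $I_k/\tau_k$ as $0$ if $\tau_k=0$. Given the participants, $\widehat{\mathbb P}\phi$ has mean $\pi^{-1}\sum_k\nu_kI_k\mu_k$, which proves unbiasedness. Its conditional variance is at most

$$\sum_k\frac{\nu_k^2I_k}{\pi^2\tau_kE}\,\mathbb E_k\|\phi(Z)\|^2.$$

We have $\pi\ge1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$. If $x\le1$, we use $\mathbb E[I_k/\tau_k]\le\pi$. If $x>1$, we use that $\tau_k$ is binomial with mean $x$, so $\mathbb E[I_k/\tau_k]\le2\mathbb E[1/(\tau_k+1)]\le2/x$. In both cases $\mathbb E[I_k/\tau_k]/\pi^2\le6/x$. Together with $\nu_k\le\chi/K$, this gives the first term.

It remains to bound the variance of the conditional mean. Each $I_k$ has variance $v=\pi(1-\pi)$. Two distinct clients both miss a given round with probability $\frac{(K-S)(K-S-1)}{K(K-1)}\le(1-S/K)^2$. Hence distinct indicators have a common covariance $\varrho\in[-v,0]$, where we take $\varrho=0$ if $K=1$. It follows that

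$$\mathbb E\Big\|\sum_k(I_k-\pi)\nu_k\mu_k\Big\|^2=(v-\varrho)\sum_k\nu_k^2\|\mu_k\|^2+\varrho\Big\|\sum_k\nu_k\mu_k\Big\|^2\le\frac{2v\chi}K\sum_k\nu_k\|\mu_k\|^2.$$

Dividing by $\pi^2$ and using $v/\pi^2\le1/(e^x-1)\le e^{-x/2}/x$ gives the second term. ∎

### A.2 A Family of Hard Functions

Fix integers $n\ge2$ and $M,m\ge1$, and write $\theta=(\theta_1,\dots,\theta_M)$ with blocks $\theta_j\in(\mathbb R^m)^n$. For $1\le i\le n$ and $1\le j\le M$, let $e_{ij}\in(\mathbb R^m)^n$ have entries $\pm m^{-1/2}$ in its $i$-th sub-block and zeros elsewhere. For fixed $j$ these vectors are orthonormal, so $u_j=n^{-1/2}\sum_ie_{ij}$ is a unit vector. Define

$$\sigma_j=\sqrt{1+\|\theta_j\|^2},\quad\rho_j=\theta_j/\sigma_j,\quad\alpha_{ij}=\langle e_{ij},\rho_j\rangle,\quad\alpha_j=\langle u_j,\rho_j\rangle,\quad\alpha_0=1.$$

Fix nondecreasing $C^\infty$ functions $\Phi,\Psi:\mathbb R\to[0,1]$. The function $\Phi$ equals $0$ on $(-\infty,0.75]$ and $1$ on $[0.8,\infty)$, while $\Psi$ equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. With $q_j=\sum_{l\ge j}\Phi(\alpha_l)^2$, set

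$$f=\frac1{\sqrt n}\sum_{j=1}^M\Big(\frac{\sigma_j}{100}-\Psi(\alpha_{j-1})(1+\alpha_j)\Big),\qquad f_i=f-\sum_{j=1}^M\phi_{ij},$$

$$\phi_{ij}=\Psi(\alpha_{j-1})\big(1-\Psi(q_j)\big)\Big(\alpha_{ij}-\frac{\alpha_j}{\sqrt n}\Big).$$

**Lemma A.2 (Hard Functions).** *For a universal constant $C$, the following hold.*

*(a) We have $f=\frac1n\sum_if_i$ and $f(0)-\inf f\le2M/\sqrt n$.*

*(b) If $\alpha_M<0.9$, then $\|\nabla f\|\ge1/(200\sqrt n)$.*

*(c) Each $f_i$ is $C$-smooth and $C(1+\sqrt{M/n})$-Lipschitz.*

*(d) For $1\le p\le M$, there is a smooth function $f_i^p$, determined by $e_{ip}$ and the vectors $e_{i'l}$ with $l<p$, that equals $f_i$ on the open set $\{\theta:\alpha_l<0.75\text{ for all }l\ge p\}$.*

*Proof.* (a) The identity follows from $\frac1n\sum_i\alpha_{ij}=\alpha_j/\sqrt n$. Each summand of $\sqrt nf$ is at most $1/100$ at the origin and at least $1/100-2$ everywhere.

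(b) Let $j$ be the first index with $\alpha_j<0.9$, so that $\Psi(\alpha_{j-1})=1$. Since $\nabla_{\theta_j}\alpha_j=(u_j-\alpha_j\rho_j)/\sigma_j$, we have

$$g:=\sqrt n\,\nabla_{\theta_j}f=\frac{\rho_j}{100}-b(u_j-\alpha_j\rho_j),\qquad b=\frac{1+\Psi'(\alpha_j)(1+\alpha_{j+1})}{\sigma_j}\ge\frac1{\sigma_j},$$

where the $\Psi'$ term is absent if $j=M$. If $b\ge0.1$, then $-\langle g,u_j\rangle\ge0.1(1-\alpha_j^2)-\alpha_j/100$. This concave function of $\alpha_j$ equals $0.01$ at both ends of $[-1,0.9]$, so $\|g\|\ge0.01$. If $b<0.1$, then $\sigma_j>10$, and

$$\|g\|\ge\langle g,\rho_j\rangle=\frac{1-\sigma_j^{-2}}{100}-b\alpha_j\sigma_j^{-2}\ge0.0099-0.001>\frac1{200}.$$

(c) Here "bounded" means bounded by a universal constant, in operator norm for Hessians. The map $\theta_j\mapsto\rho_j=\nabla\sigma_j$ is bounded and has Jacobian $(I-\rho_j\rho_j^\top)/\sigma_j$, so its first two derivatives are bounded. Hence each summand of $\sqrt nf$ has bounded gradient and Hessian. Summands whose indices have the same parity involve disjoint blocks. Therefore $\|\nabla f\|\le C\sqrt{M/n}$ and $\|\nabla^2f\|\le C$.

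The function $q_j$ is separable over blocks, which gives $\|\nabla q_j\|\le C\sqrt{q_j}$ and $\|\nabla^2q_j\|\le C$. The derivatives of $\Psi$ vanish on $[0.9,\infty)$. Thus $\Psi(q_j)$ has bounded gradient and Hessian, and so does $\phi_{ij}$. Moreover, $\phi_{ij}$ and its derivatives vanish unless $\alpha_{j-1}>0.8$ and $\alpha_l<0.8$ for all $l\ge j$. At any point, at most one $j$ meets this condition. So $\sum_j\phi_{ij}$ has bounded gradient and Hessian.

(d) On the stated set, $\Psi(\alpha_{j-1})=0$ for $j>p$ and $\Phi(\alpha_l)=0$ for $l\ge p$. Terms with $j>p$ then involve none of the hidden vectors, and terms with $j<p$ involve only those of blocks below $p$. Since $q_p=0$, the terms with $j=p$ add up to

$$\frac{\sigma_p}{100\sqrt n}-\Psi(\alpha_{p-1})\big(n^{-1/2}+\alpha_{ip}\big).$$

We define $f_i^p$ everywhere by the formula that results from these simplifications. ∎

## B Proofs

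### B.1 Proofs of Section 4

*Proof of Lemma 4.1.* Since $\mathbb E[s(A)]=0$, the terms with $\kappa_1$ do not contribute to (3). The remaining integrand is uniformly Lipschitz in $\theta$. At each fixed $\theta$ it is almost surely differentiable, because the event $h_\theta(X)=h_\theta(X')$ has probability zero when $\gamma>0$. By dominated convergence we may differentiate under the expectation. The symmetry between $Z$ and $Z'$ then gives $\nabla F(\theta)=\mathbb E[H_\theta(Z,Z')]$.

Let $b_\theta$ be the bracket in the definition of $H_\theta$. Then $|b_\theta|\le G/\ell$, so $\|H_\theta\|\le G$. With $\delta=\|\theta-\theta'\|$, we have $\|\psi\|\le G\delta+\ell|b_\theta-b_{\theta'}|$. Each prediction moves by at most $\ell\delta$, and hence

$$|b_\theta-b_{\theta'}|\le\ell^2\delta+2\lambda\bar s^2\Big(2\ell^2\delta+2\gamma\,\mathbf 1\{|h_\theta(x)-h_\theta(x')|\le2\ell\delta\}\Big).$$

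Suppose that $\gamma>0$. If one of $x,x'$ is fixed and the other is drawn from $\mathbb P_k$, the indicator has mean at most $4\ell D\delta$. This proves (4). Averaging (4) over $k$ and $z$ shows that $F$ is $\beta$-smooth. ∎

*Proof of Lemma 4.2.* Let $\psi$ be any bounded function for which the left side of (4) is at most $B$ for all $k$ and $z$. Put $\mathbb D=\widehat{\mathbb P}-\mathbb P$ and $\mathbb D'=\widehat{\mathbb P}'-\mathbb P$. Following Hoeffding (1948), we decompose

$$(\widehat{\mathbb P}\otimes\widehat{\mathbb P}')\psi-(\mathbb P\otimes\mathbb P)\psi=(\mathbb D\otimes\mathbb P)\psi+(\mathbb P\otimes\mathbb D')\psi+(\mathbb D\otimes\mathbb D')\psi.$$

The first two terms are centered and independent, and the third is centered given either sweep. So the estimator is unbiased and the three variances add. By Lemma A.1, the first two are each at most $(U+V)B^2$. For the third, we apply Lemma A.1 to $\mathbb D$ given $\mathbb D'$, and then to $\mathbb D'$:

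$$\begin{aligned}\mathbb E\|(\mathbb D\otimes\mathbb D')\psi\|^2&\le U\int\mathbb E\|\mathbb D'\psi(z,\cdot)\|^2\,\mathbb P(\mathrm dz)+V\sum_k\nu_k\,\mathbb E\big\|\mathbb D'\,\mathbb E_k\psi(Z,\cdot)\big\|^2\\&\le U\big(U\,\mathbb E\|\psi(Z,Z')\|^2+VB^2\big)+V(U+V)B^2.\end{aligned}$$

The total variance is thus at most

$$\big(2(U+V)+(U+V)^2-U^2\big)B^2+U^2\,\mathbb E\|\psi(Z,Z')\|^2.$$

Since $U+V\le\min\{8\chi,6\chi W(n)\}$ and $\chi\ge1$, we have $2(U+V)+(U+V)^2\le60\chi^2W(n)$. The first variance bound follows with $\psi=H_\theta$ and $B=G$. For the second, take $\psi=H_\theta-H_{\theta'}$ and $B=\beta\delta$, and note that $\mathbb E\|\psi\|^2\le2G\,\mathbb E\|\psi\|\le2G\beta\delta$. ∎

### B.2 Proofs of Section 5

#### B.2.1 Proofs of Section 5.1

We first prove a bound for arbitrary periods and then optimize it.

**Theorem B.1 (Convergence for a General Period).** *Let Assumptions 3.1 and 3.2 hold, let $Q\le N$ be powers of two, and let $0<\eta\le1/(640\chi\beta\Lambda(Q))$. Then Algorithm 1 uses at most $24N$ rounds, and*

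$$\mathbb E\|\nabla F(\bar\theta)\|^2\le\frac{2\Delta}{\eta N}+144\chi^2G^2W(Q).$$

*Proof.* We partition $\{0,\dots,N-1\}$ into the set $\mathcal I_J$ of multiples of $Q$ and the sets $\mathcal I_j$ of odd multiples of $2^j$, for $j<J$. We will use $\sum_{i\ge0}2^{-i/3}<5$ and $\sum_{i\ge1}2^{-2i/3}<7/4$.

**Part 1: Counting Rounds.** We have $|\mathcal I_J|=N/Q$, $|\mathcal I_j|=N/2^{j+1}$ for $j<J$, and $\sum_jw_j<20$. The number of rounds is therefore

$$2N+\sum_{j<J}\frac{Nn_j}{2^j}\le2N+N\sum_{j<J}(w_j+2^{-j})\le24N.$$

**Part 2: Tracking Error.** Let $\epsilon^t=v^t-\nabla F(\theta^t)$, and define

$$\mathcal E=\frac1N\sum_{t<N}\mathbb E\|\epsilon^t\|^2,\qquad\mathcal V=\frac1N\sum_{t<N}\mathbb E\|v^t\|^2.$$

Both are finite because all estimators are bounded. Put $\xi^t=\epsilon^t$ for $t\in\mathcal I_J$, and $\xi^t=\epsilon^t-\epsilon^{t'}$ otherwise. By Lemma 4.2, $\xi^t$ is centered given the history before iteration $t$, so these variables are uncorrelated.

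The map $t\mapsto t'$ clears the lowest nonzero binary digit. Hence, for $t\in\mathcal I_j$ with $j\le J$, the term $\xi^t$ appears in the expansion of $\epsilon^u$ exactly when $t\le u<t+2^j$. It follows that

$$N\mathcal E=\sum_{j\le J}2^j\sum_{t\in\mathcal I_j}\mathbb E\|\xi^t\|^2.$$

For $t\in\mathcal I_j$ with $j<J$, let $\delta_t=\|\theta^t-\theta^{t'}\|\le\eta\sum_{i=t'}^{t-1}\|v^i\|$. For fixed $j$, these summation windows are disjoint and have length $2^j$. Thus

$$\sum_{t\in\mathcal I_j}\mathbb E\delta_t^2\le2^j\eta^2N\mathcal V,\qquad\sum_{t\in\mathcal I_j}\mathbb E\delta_t\le\eta N\sqrt{\mathcal V}.$$

Applying Lemma 4.2 conditionally on the history gives

$$\mathcal E\le C_0\Big(G^2W(Q)+\beta^2\eta^2\mathcal V\sum_{j<J}4^jW(n_j)+\frac{G\beta\eta\sqrt{\mathcal V}}{(SE)^2}\sum_{j<J}\frac{2^j}{n_j^2}\Big).\tag{6}$$

**Part 3: Summing over Scales.** The first term of $w_j$ gives $n_j\ge2^{2j/3}$, so $\sum_j2^j/n_j^2\le5$. The third term gives $4^j/n_j\le Q\,2^{-2(J-j)/3}$, so $\sum_{j<J}4^j/n_j\le2Q$.

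The second term gives $4^j/n_j\le2^{j_0}2^{-2(j_0-j)/3}$ for $j\le j_0$. Now let $j=j_0+i<J$ with $i\ge1$. Then $j_0<J$, so $2^{j_0}>K/(2S)$, and we have $n_j\ge2^{j_0+2i/3}$. Using $e^{-y}\le6/y^3$ for $y>0$, we obtain

$$\frac{4^j}{n_j}e^{-n_jS/(2K)}\le2^{j_0+4i/3}\exp(-2^{2i/3}/4)\le384\cdot2^{j_0}2^{-2i/3}.$$

Hence $\sum_{j<J}(4^j/n_j)e^{-n_jS/(2K)}\le700\cdot2^{j_0}$. As $2^{j_0}\le\min\{Q,K/S\}$, we conclude that

$$\sum_{j<J}4^jW(n_j)\le700\,\Lambda(Q)^2.$$

**Combining the Parts.** The stepsize satisfies $700C_0\beta^2\eta^2\Lambda(Q)^2\le1/8$. The second term in (6) is therefore at most $\mathcal V/8$. Since $\Lambda(Q)^2\ge Q/(SE)$, we also have $C_0\beta^2\eta^2\le SE/(5600Q)$. By Young's inequality, the third term in (6) is at most

$$\frac{\mathcal V}8+\frac{50C_0^2G^2\beta^2\eta^2}{(SE)^4}\le\frac{\mathcal V}8+\frac{C_0G^2}{QSE}\le\frac{\mathcal V}8+C_0G^2W(Q).$$

Thus $\mathcal E\le2C_0G^2W(Q)+\mathcal V/4$.

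We finish with the descent argument used, for example, by Li et al. (2021). Smoothness of $F$, the bound $\beta\eta\le1/2$ and the identity $2\langle\nabla F(\theta^t),v^t\rangle=\|\nabla F(\theta^t)\|^2+\|v^t\|^2-\|\epsilon^t\|^2$ give

$$F(\theta^{t+1})\le F(\theta^t)-\frac\eta2\|\nabla F(\theta^t)\|^2-\frac\eta4\|v^t\|^2+\frac\eta2\|\epsilon^t\|^2.$$

Summing over $t$ yields $\mathbb E\|\nabla F(\bar\theta)\|^2\le2\Delta/(\eta N)+\mathcal E-\mathcal V/2$. Inserting the bound on $\mathcal E$ proves the theorem. ∎

*Proof of Theorem 5.1.* Let $\mathcal B(q)=\Lambda(q)/N+W(q)$. By Theorem B.1, it suffices to show that $\mathcal B(Q)=\mathcal O(\mathcal R)$.

Given a real $q>0$, let $Q'$ be the smallest element of $\{1,2,4,\dots,N\}$ with $Q'\ge\min\{q,N\}$. Then $Q'\le\max\{1,2q\}$, so $\Lambda(Q')\le2\Lambda(q)$. Also $W(Q')\le\max\{W(q),2/N\}$. Hence $\mathcal B(Q)\le\mathcal B(Q')\le4\mathcal B(q)$ for every $q>0$. We evaluate two choices of $q$.

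If $qS=(SN)^{2/3}$, then $W(q)\le2/(qS)$ and $\Lambda(q)\le1+2\sqrt{q/S}$. This gives

$$\mathcal B(q)\le\frac1N+\frac4{(SN)^{2/3}}.$$

If $qS=(SEN)^{2/3}/E+2K\ln E$, then $e^{-qS/(2K)}\le1/E$, and so $W(q)\le2(SEN)^{-2/3}$. Since $2\ln E\le E$, we also have $\sqrt{q/(SE)}\le N(SEN)^{-2/3}+\sqrt K/S$. This gives

$$\mathcal B(q)\le\frac1N+\frac3{(SEN)^{2/3}}+\frac{2\sqrt K}{SN}.$$

Taking the smaller bound and using $N>T/48$ completes the proof. ∎

#### B.2.2 Proofs of Section 5.2

*Proof of Theorem 5.2.*

**Part 1: The Instances.** Let $X=(i,\zeta)$, where $i\in\{0,\dots,n\}$ is a *type* and $\zeta$ is uniform on $[0,1]$. On each client, let $A$ be a fair coin, let $i$, $\zeta$ and $A$ be independent, and put $Y=0$. We take $\nu_k=1/K$ and assign types in one of two ways, each with an associated number $B$.

- **(I)** On every client, $i$ is uniform on $\{1,\dots,n\}$. We put $B=6SET/n$.
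- **(II)** Here $n\le K$. Each type $1,\dots,n$ is the constant type of $\lfloor K/n\rfloor$ clients, and the remaining clients have type $0$. We put $B=2T\min\{1,3S/n\}$.

We use the functions of Appendix A.2 with $M=\lfloor B\rfloor+1$ and independent uniform signs in the vectors $e_{ij}$. With $f_0=0$, define

$$h_\theta(i,\zeta)=r^2f_i(\theta/r)+\zeta,\qquad r^2=\min\Big\{1,\frac{\sqrt n}{2M}\Big\},\qquad L(\hat y,y)=\hat y,\qquad\theta^0=0.$$

The predictions have densities bounded by $1$. They are independent of $A$, so the regularizer vanishes and $F(\theta)=\mu r^2f(\theta/r)+1/2$. Here $\mu=1$ in (I) and $\mu=n\lfloor K/n\rfloor/K\in[1/2,1]$ in (II). Lemma A.2(a) gives $F(0)-\inf F\le1$. Since $r(1+\sqrt{M/n})\le2$, Lemma A.2(c) gives Assumption 3.1 with a universal constant. Below, all $\alpha$ variables are evaluated at $\theta/r$.

**Part 2: A Surrogate Oracle.** We divide a run into *steps*. In (I), a step is one oracle call, with the calls of each exchange ordered client by client. In (II), a step is one exchange.

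The surrogate oracle keeps a stage $p$, initially $1$, and a set $\mathcal T$ of types, initially empty. During a step, it answers calls of type $i\ge1$ using $f_i^p$ in place of $f_i$, and it answers calls of type $0$ truthfully. After the step, it adds the nonzero types just queried to $\mathcal T$. If now $|\mathcal T|\ge\lfloor n/2\rfloor$, it increases $p$ by one and empties $\mathcal T$.

Note that $\lfloor n/2\rfloor\ge n/3$. In (I), there are at most $2SET$ steps, and each adds at most one type. In (II), there are at most $2T$ steps, and each adds at most $S$ types. In both cases $p$ increases at most $B$ times, so $p\le M$ throughout.

**Part 3: Coupling with the True Oracle.** Run the algorithm with the surrogate oracle, and condition on all randomness other than the signs. Call $e_{il}$ *exposed* if $l<p$, or if $l=p$ and $i\in\mathcal T$. The surrogate needs a vector only in or after the step at whose end it becomes exposed, so we may draw the vectors as they are needed. Given the history and the exposed vectors at the start of a step, the other vectors are therefore still independent and uniform.

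In (I), this information determines the next query point. In (II), a client of type $i$ receives only answers of its own type during the step. Its query points are therefore determined once we also condition on $e_{ip}$, and no further conditioning is needed if $i=0$. The output is determined by the information available after the last step.

For each query point and for the output, we have thus conditioned on at most $|\mathcal T|+1\le n/2$ vectors of block $p$, and on none of any later block. For every remaining vector $e_{il}$, Hoeffding's inequality and $\|\rho_l\|\le1$ show that

$$|\alpha_{il}|\le\frac1{25\sqrt n}\tag{7}$$

fails with probability at most $2e^{-m/(1250n)}$. Indexing calls by exchange, participant and call number, there are at most $4SET+1$ points to consider. We choose $m$ so large that $2nM(4SET+1)e^{-m/(1250n)}\le1/2$. Then all inequalities (7) hold simultaneously with probability at least $1/2$.

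On this event, orthonormality and the Cauchy–Schwarz inequality show that every query point, and the output, satisfies

$$\alpha_l\le\frac1{\sqrt n}\Big(\sqrt{\frac n2}+\frac n{25\sqrt n}\Big)<0.75\qquad\text{for all }l\ge p,$$

where $p$ is the current stage. By Lemma A.2(d), all surrogate values and gradients are then correct. By induction over the calls, the run with the true oracle coincides with the surrogate run, and its output has $\alpha_M<0.75$.

**Combining the Parts.** Lemma A.2(b) and $M\le2\max\{1,B\}$ give

$$\mathbb E\|\nabla F(\bar\theta)\|^2\ge\frac12\cdot\frac{r^2}{4\cdot200^2\,n}\ge c'\min\Big\{\frac1n,\frac1{B\sqrt n}\Big\}$$

for a universal $c'>0$. The expectation includes the signs, so the bound also holds for some fixed choice of signs. We now consider three choices of the assignment and of $n$.

- Assignment (II) with $n=2$ has $B\le2T$ and gives $\Omega(1/T)$.
- Assignment (I) with $n=\lceil(SET)^{2/3}\rceil+1$ gives $\Omega((SET)^{-2/3})$.
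- Assignment (II) with $n=\min\{K,\lceil(ST)^{2/3}\rceil+1\}$ has $B\le6ST/n$ and gives $\Omega(\min\{\sqrt K/(ST),(ST)^{-2/3}\})$.

We use the choice that corresponds to the largest term of (2). That term is at least $\mathcal R/3$, and the dimension $d=nMm$ depends only on $K$, $S$, $E$ and $T$. ∎

#### B.2.3 Proofs of Section 5.3

*Proof of Corollary 5.3.* Let $\varphi_i(y)=e^{-y^2/2}y^i/\sqrt{i!}$ and $\kappa^{(r)}(y,y')=\sum_{i=0}^{r-1}\varphi_i(y)\varphi_i(y')$. Then

$$\kappa(y,y')-\kappa^{(r)}(y,y')=e^{-(y^2+y'^2)/2}\sum_{i\ge r}\frac{(yy')^i}{i!}.$$

On $[-R,R]^2$, this function and its derivatives up to order two are bounded by

$$C_R\sum_{i\ge r}\frac{(i+1)^2\max\{1,R\}^{2i}}{i!}\le C_R'\,2^{-r},$$

with constants that depend only on $R$. Hence $\kappa^{(r)}$ is Lipschitz and smooth on this square, uniformly in $r$. The proof of Lemma 4.1 uses the kernel only on this square.

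Let $F_r$ be the objective with kernel $\kappa^{(r)}$. By (3) and Lemma 4.1, both $|F_r-F|$ and $\|\nabla F_r-\nabla F\|$ are $\mathcal O(2^{-r})$, uniformly in $\theta$. Applying Theorem 5.1 to $F_r$ with $r=\lceil\log_2T\rceil$ gives $\mathbb E\|\nabla F(\bar\theta)\|^2=\mathcal O(\mathcal R+T^{-2})=\mathcal O(\mathcal R)$.

For this kernel,

$$\widehat C_\theta(y)=\sum_{i=0}^{r-1}\varphi_i'(y)\int s(a')\varphi_i(h_\theta(x'))\,\widehat{\mathbb P}'(\mathrm dz').$$

In the first sweep, a client therefore only uploads the $r$ sums of $s(A)\varphi_i(h_\theta(X))$ over its samples, for each of at most two parameters. In the second sweep, the server sends $\widehat m$ and the $r$ coefficients for each parameter, and the client evaluates $\widehat C_\theta$ locally. ∎
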